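# Two Agents Can Cover a Markov Decision Process Unboundedly Faster Than One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much faster $k$ communicating agents can visit every state of a known Markov Decision Process than one agent can, when both are measured from their worst starting state. On a Birth-Death Process the speed-up is at most $2k$. We show that no linear bound holds in general: two agents can be faster than one by a factor of order $\log\log n$, where $n$ is the number of states. For processes made of one-way, two-lane tracks of length at most $L$, we prove that the largest speed-up is $\Theta(k\log\log L)$, uniformly in $k\ge2$. For arbitrary processes we give an $O(k\log n)$ bound, which is attained in two variants of the problem.

## 1 Introduction

This paper studies what an additional agent is worth when the states of a Markov Decision Process (MDP) must all be visited. Chan and Feron [3] characterized optimal covering policies for several Birth-Death Processes (BDPs). In the two-agent problem they solved, each agent can ignore the other. They did not compare the covering time of the team with that of a single agent, and this ratio, the "speed-up", is our subject.

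Consider two vehicles surveying a region. It seems that one vehicle should be able to drive the first route and then the second, losing only a constant factor. This is correct if one of the vehicles ignores the other. We show that it can fail by an unbounded factor when each reacts to the other, even though the vehicles never interact physically and have nothing to learn about the process. Table 1 lists our results.

| Setting | Largest speed-up | Result |
|---|---|---|
| BDPs, on a line or a ring | $\Theta(k)$ | Theorem 2.1 |
| Any MDP, two agents, one-way communication | at most $16$ | Proposition 2.1 |
| Two-lane tracks of length at most $L$ | $\Theta(k\log\log L)$ | Theorems 3.1, 3.2 |
| Any MDP | at most $k(1+\ln n)$ | Theorem 2.2 |
| Guaranteed covering, or covering of regions ($2\le k\le\sqrt n$) | $\Theta(k\log n)$ | Theorems 4.1, 4.2 |

Table 1: Speed-up of $k$ agents over one

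For uncontrolled walks, the speed-up was introduced by Alon et al. [1]. They showed that it can be exponential in $k$ from a special starting vertex, and conjectured that it is $O(k)$ for simple random walks from the worst one. Elsässer and Sauerwald [4] proved an $O(k\log n)$ bound, and Hermon and Sousi [7] treated reversible chains with stationary starts. Our lower bound shows that the controlled analogue of the conjecture is false, already for $k=2$. It has no bearing on the conjecture for simple random walks.

Controlled covering has been studied for one walker in [6] and for teams in [11]. Jonáš et al. [8, Theorem 7] showed that coordination can be worth an arbitrary factor to two agents trying to reach a target from prescribed states. That result compares two kinds of team. We compare a team with one agent, and we allow the team no favorable start. Coverage against an adversary, with non-communicating agents and no time objective, is studied in [9].

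The repeated halving in our lower bound resembles the knockout tournament used by Gao et al. [5] for online correlated selection. There the instance prescribes the conflicting pairs, while here a fixed MDP has to generate them. The harmonic sum in Theorem 2.2 is in the spirit of Matthews [10].

### 1.1 Notation and Terminology

An MDP has $n\ge2$ states and finitely many actions at each state. Action $\alpha$ leads from $x$ to $y$ with probability $p^\alpha_{x,y}$, and self-transitions are allowed. We assume that every state can be reached from every other.

A team consists of $k$ agents that start at a common state. At each time step it chooses one action per agent, knowing the whole history, and the agents then make independent transitions. The *covering time* is the first time by which every state has been occupied by some agent. Let $C_k(s)$ be its minimum expected value from the start $s$, and put

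$$C_k=\max_s C_k(s),\qquad S_k=C_1/C_k .$$

We call $S_k$ the *speed-up*. Computing $C_k(s)$ is a finite Stochastic Shortest Path problem, so the minimum is finite and attained, and randomization does not lower it [2].

We write $h(x,y)$ for the minimum expected time one agent needs to reach $y$ from $x$, and set $D=\max_{x,y}h(x,y)$. Finally, $H_r=1+\frac12+\dots+\frac1r$, with $H_0=0$.

## 2 Upper Bounds on the Speed-up

### 2.1 Birth-Death Processes

We begin by showing that a team gains at most a factor $k$ on the hardest single target.

**Lemma 2.1** *In every MDP, $D\le kC_k$.*

**Proof:** Choose $x,y$ with $h(x,y)=D$. For every state $z$ and action $\alpha$, Bellman's equation gives

$$h(z,y)\le 1+\sum_{z'}p^\alpha_{z,z'}h(z',y),$$

the case $z=y$ being trivial. Run an optimal team from $x$, with positions $X^1_t,\dots,X^k_t$, and let $Z_t=\sum_i\bigl(D-h(X^i_t,y)\bigr)$. Then $Z_0=0$, and $Z_t-kt$ is a supermartingale with bounded increments.

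Let $\tau$ be the first time an agent is at $y$. All terms of $Z_\tau$ are nonnegative and one equals $D$. Optional stopping gives $D\le \mathbb E Z_\tau\le k\,\mathbb E\tau\le kC_k$. ■

**Theorem 2.1** *For a BDP, $S_k\le2k$. If the states lie on a ring and agents can only stay or move to a neighbor, then $S_k\le8k$.*

**Proof:** On a line, one agent goes to one end and then to the other, so $C_1\le2D$.

On a ring, number the states $0,\dots,n-1$ from the start. For $v\ge1$, let a *$v$-trip* go optimally from $0$ to $v$ and back. Its expected length is at most $2D$. Let $p_v$ be the probability that it first enters $v$ from $v-1$, and put $p_0=1$. A trip that does so has visited $0,\dots,v$. Any other $v$-trip has visited $v,\dots,n-1$.

Take the largest $v$ with $p_v\ge\frac12$. If $v>0$, repeat $v$-trips until $0,\dots,v$ are visited. If $v<n-1$, repeat $(v+1)$-trips until $v+1,\dots,n-1$ are visited. Each part takes at most two trips on average, so $C_1\le8D$ by Wald's identity. Lemma 2.1 now gives both claims. ■

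The linear order is attained. For two states that are exchanged with probability $\varepsilon$ per step, $S_k\to k$ as $\varepsilon\to0$.

### 2.2 General processes

Call a two-agent policy *one-way* if agent I acts only on its own history and a shared random seed. Agent II may observe everything. Define $C_2^{\to}$ like $C_2$, but with the infimum taken over one-way policies.

**Proposition 2.1** *In every MDP, $C_1\le16\,C_2^{\to}$.*

**Proof:** Fix a start $s$, a number $T>C_2^\to$, and a one-way policy with expected covering time at most $T$ from $s$. With probability at least $\frac12$ it covers within $t=\lfloor2T\rfloor$ steps.

A single agent plays agent I for $t$ steps and returns to $s$. It then plays agent II for $t$ steps against the recorded history, and returns again. The two trajectories have the same joint law as those of the team, so this attempt succeeds with probability at least $\frac12$. By Lemma 2.1, its expected length is at most $2t+2D\le8T$. Independent repetitions give $C_1(s)\le16T$. ■

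With two-way communication, the single agent can only imagine its teammates. This gives a weaker bound.

**Theorem 2.2** *In every MDP, $S_k\le kH_{n-1}\le k(1+\ln n)$.*

**Proof:** The single agent works in phases. In each phase it simulates an optimal team started at its current state. It plays a uniformly chosen member and samples the transitions of the others itself. The phase ends when the simulated team has covered the MDP, which takes expected time at most $C_k$.

The simulated run is independent of the chosen member. Hence each state is really visited during the phase with probability at least $1/k$. If the number of unvisited states falls from $r\ge1$ to $r'$, then

$$\mathbb E\,[H_r-H_{r'}]\ \ge\ \mathbb E\,\frac{r-r'}{r}\ \ge\ \frac1k .$$

The expected number of phases is therefore at most $kH_{n-1}$. ■

## 3 Unbounded Speed-up for Two-Lane Processes

### 3.1 Problem Setup

A *two-lane process* consists of a base state $o$ and any number of disjoint *tracks*. A track of length $\ell$ has levels $1,\dots,\ell$, each with two states. The base serves as level $0$ and also follows level $\ell$.

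Every action is of one of two kinds. A *wait* leaves the agent where it is. An *advance* takes it to the next level, with an arbitrary distribution over the states of that level. Each advance from the base enters one specified track. A *lap* is a journey from the base around one track and back, and takes at least $\ell+1$ steps.

### 3.2 The lower bound

Let $M_{L,m}$ consist of $m$ copies of the following track. Level $i$ has states $a_i$ and $b_i$, for $i=1,\dots,L$. Waiting is allowed everywhere, and the advances are as follows.

- From $o$, the agent chooses $a_1$ or $b_1$.
- From $b_i$ with $i<L$, it chooses $a_{i+1}$ or $b_{i+1}$.
- From $a_i$ with $i<L$, a fair coin sends it to $a_{i+1}$ or $b_{i+1}$.
- From level $L$, it returns to $o$.

This process has $n=2mL+1$ states.

**Lemma 3.1** *From any start, $2m$ agents can cover $M_{L,m}$ with certainty in at most $3L$ steps.*

**Proof:** The agents reach the base together within $L$ steps. One pair then enters each track, at $a_1$ and $b_1$. Suppose a pair occupies $a_i$ and $b_i$. The agent at $a_i$ advances while its partner waits. It then waits while the partner moves to the other state of level $i+1$. The total time is at most $L+1+2(L-1)$. ■

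Now consider a single agent. Call an advance from $a_{i-1}$ to level $i$ *unlucky* in either of two cases: $a_i$ is unvisited and the agent lands on $b_i$, or $a_i$ is already visited and the agent lands on $a_i$. Whatever the history, exactly one of the two outcomes is unlucky.

**Lemma 3.2** *Let $W$ be an interval of levels of a track. Suppose $u$ of the states $a_i$, $i\in W$, are unvisited when a lap of that track begins. If every advance of this lap from lane $a$ into a level of $W$ is unlucky, then at least $\lfloor u/2\rfloor$ of them remain unvisited.*

**Proof:** Let $a_i$ and $a_j$, with $i<j$, be consecutive among the $u$ states. If the lap visits $a_i$, it is carried through the visited states $a_{i+1},\dots,a_{j-1}$ and then deflected to $b_j$. So the lap never visits two consecutive members of the list, and it visits at most $\lceil u/2\rceil$ in all. ■

On a long track, some short interval will be unlucky for many laps in a row. This gives our main lower bound.

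**Theorem 3.1** *Let $k\ge2$, $m=\lfloor k/2\rfloor$ and $L\ge16$. On $M_{L,m}$,*

$$S_k\ \ge\ \frac14\Bigl\lfloor \frac k2\Bigr\rfloor\Bigl\lfloor\frac12\log_2\log_2L\Bigr\rfloor .$$

**Proof:** Let $r=\lfloor\frac12\log_2\log_2L\rfloor\ge1$, so that $L\ge2^{4^r}$. Fix any single-agent policy from $o$.

Take independent fair bits $\xi(c,j,i)$. If the agent advances from $a_{i-1}$ to level $i$ on its $j$-th lap of track $c$, let the outcome be the unlucky one exactly when $\xi(c,j,i)=1$. The history determines which outcome is unlucky, and no bit is used twice. This construction therefore gives the process its correct law.

In each track fix $2^{4^r-r}$ disjoint intervals of $2^r$ levels. Call track $c$ *bad* if one of these intervals $W$ has $\xi(c,j,i)=1$ for all $j\le r$ and all $i\in W$. Each interval has this property with probability $2^{-r2^r}$, independently of the others. Since $4^r-r-r2^r\ge1$, a track is bad with probability at least

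$$1-\exp\bigl(-2^{4^r-r-r2^r}\bigr)\ \ge\ 1-e^{-2}\ >\ \tfrac34 .$$

By Lemma 3.2, a bad track still has an unvisited state after its first $r$ laps. The agent must therefore complete $r$ laps of every bad track before it finishes. Hence $C_1\ge\frac34mrL$, while $C_k\le3L$ by Lemma 3.1. ■

The two agents succeed because the accident that pushes one of them off lane $a$ also puts it in position to repair the next accident. A lone agent can repair any one gap. To do so, however, it must enter lane $a$, and it may then be unable to steer when it reaches the next gap.

**Remark 3.1** *By Proposition 2.1, $C_2^\to/C_2=\Omega(\log\log n)$ on $M_{L,1}$. Thus two-way communication beats one-way communication by an unbounded factor, even from the worst start.*

**Remark 3.2** *Number the states of $M_{L,1}$ by listing the levels in the order $0,1,L,2,L-1,\dots$. Every transition then changes the number by at most $5$. So Theorem 2.1 has no analogue for BDPs with bounded jumps.*

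### 3.3 The matching upper bound

We now show that no choice of transition probabilities improves on the order of Theorem 3.1. Fix a two-lane process whose longest track has length $L$. The single agent will cover the tracks one at a time, so we fix a track, of length $\ell$.

We first put all policies on one probability space. Designate one state of each level as *upper*. Give each lap its own independent uniform variables $U_1,\dots,U_\ell$ in $[0,1]$. An advance into level $i$ that has probability $p$ of reaching the upper state does so exactly when $U_i<p$.

For $x$ at level $i-1$ and $v$ at level $i$, let $q(x,v)$ be the largest probability with which an advance from $x$ reaches $v$. To *aim at* $v$ is to use an advance attaining this maximum. Aiming succeeds on the event

$$E(x,v)=\begin{cases}\{U_i<q(x,v)\}&\text{if $v$ is upper,}\\ \{U_i\ge1-q(x,v)\}&\text{otherwise.}\end{cases}$$

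No advance from $x$ reaches $v$ outside this event. For fixed $v$, these events are nested in the order of their probabilities.

Define the *reachable set* $Y$ of a lap recursively. It contains $o$, and it contains a state $v$ of level $i$ when $E(x,v)$ holds for some $x\in Y$ of level $i-1$. The set $Y$ does not depend on the policy, and the lap always stays inside it.

**Lemma 3.3** *One can assign an integer $K$ to each track so that*

*a) the reachable sets of $K$ independent laps cover that track with probability at least $\frac12$;*

*b) the sum of $K(\ell+1)$ over all tracks is at most $4kC_k$.*

**Proof:** Run an optimal team from $o$, with covering time $T$. Let $N$ be the number of laps it begins on a given track, and put $K=\lfloor2\,\mathbb EN\rfloor$. Assign independent sequences $(U_i)$ to the laps in the order in which they begin, breaking ties by agent number. By Markov's inequality, $N\le K$ with probability at least $\frac12$. On that event the first $K$ reachable sets cover the track, which proves a).

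Each agent has at most one unfinished lap, so $\sum N(\ell+1)\le kT+kL$. Since $L\le C_k$, taking expectations proves b). ■

Next we describe the best way to reach a given state. For each $v$, choose a *parent* $\varphi(v)$ in the previous level that maximizes $q(\cdot,v)$. Say that a lap *misses* $v$ if $v\in Y$ but the lap does not visit $v$. The base is never missed.

Let $b_\ell$ be either state of the last level, and put $b_{i-1}=\varphi(b_i)$, so that $b_0=o$. Let $a_i$ be the other state of level $i$. Cut the sequence $a_1,\dots,a_\ell$ just before each $a_i$ with $\varphi(a_i)=b_{i-1}$, and call the pieces *branches*. Within a branch, each state is the parent of the next. A branch is *open* if it contains an unvisited state, and *closed* otherwise.

The single agent works in *rounds* of $K$ laps, without waiting. Before a round it *selects* some branches. In each lap of the round it aims at $a_i$ if $a_i$ lies in a selected branch, and at $b_i$ otherwise. A round is *full* if its $K$ reachable sets cover the track. Whatever the past, this has probability at least $\frac12$.

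**Lemma 3.4**

*a) Suppose a lap aims at $v$ and misses it. Then it misses $x=\varphi(v)$, and $E(x,v)\setminus E(x',v)$ occurs, where $x'$ is the other state at the level of $x$.*

*b) Suppose a lap misses a state of a selected branch that starts at level $i$. Then $i\ge2$ and the lap visits $a_{i-1}$. If none of $a_j,\dots,a_{i-1}$ lies in a selected branch, then $j\ge2$ and the lap visits all of them.*

**Proof:** a) Since $v\in Y$, the event $E(y,v)$ holds for some $y\in Y$. By nestedness, $E(x,v)$ holds. The agent did not reach $v$, so it was not at $x$. Thus $x\ne o$, the agent was at $x'$, and $E(x',v)$ fails. This forces $y=x$, so $x\in Y$ and $x$ is missed.

b) Apply a) repeatedly along the branch to see that $b_{i-1}$ is missed. Under the additional hypothesis the lap aims at $b_j,\dots,b_{i-1}$, so it misses all of $b_{j-1},\dots,b_{i-1}$. It cannot miss $b_0$, and a lap that misses $b_t$ visits $a_t$. ■

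Put $\eta_1=0$ and $\eta_i=q(a_{i-1},b_i)$ for $i\ge2$. This number plays two roles. It bounds the chance of being pushed off lane $a$, and it equals the chance of leaving lane $a$ on purpose.

Let $\lambda=\ln(8L)$. Divide the levels into consecutive *windows*, ending each window as soon as its sum of $\eta_i$ reaches $\lambda$. Every window has sum at most $\lambda+1$, and every window but the last has sum at least $\lambda$. A branch *belongs* to the window in which it starts.

The next three lemmas reduce the number of open branches per window to $O(\log L)$, then to one, and then to zero.

**Lemma 3.5** *After a round in which all branches are selected, with probability at least $\frac14$ every window has at most $3\lambda+3$ open branches.*

**Proof:** Call level $t\ge2$ a *drop* if this round visits $a_{t-1}$ but not $a_t$. Suppose the round is full and a branch starting at level $i$ remains open. Some lap missed one of its states, so by Lemma 3.4 b) the round visits $a_{i-1}$. Hence one of the levels of the branch is a drop. All branches belonging to a window, except possibly the last, lie inside it. So a window with $R$ drops has at most $R+1$ open branches.

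The aims are fixed before the round, so we may reveal all $K$ laps level by level. Given the levels before $t$, a drop at $t$ requires that some lap is at $a_{t-1}$ and that the first such lap fails to reach $a_t$. Its conditional probability is therefore at most $1-q(a_{t-1},a_t)\le\eta_t$. Consequently, for each window,

$$\mathbb E\,e^{R}\le\prod_t\bigl(1+(e-1)\eta_t\bigr)\le e^{2\lambda+2},\qquad\text{so}\qquad \mathbb P(R>3\lambda+2)\le e^{-\lambda}=\frac1{8L}.$$

There are at most $L$ windows, and the round is full with probability at least $\frac12$. ■

**Lemma 3.6** *In each window, pair the first open branch with the second, the third with the fourth, and so on. Select the later branch of each pair. If the round is full, it closes at least one branch of every pair.*

**Proof:** Let $(B,B')$ be a pair. Neither $B$ nor any branch between $B$ and $B'$ is selected. If $B'$ remains open after a full round, some lap missed one of its states. By Lemma 3.4 b), that lap visited all of $B$. ■

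**Lemma 3.7** *Suppose an entire window lies strictly between any two consecutive selected branches. Then the round closes all selected branches with probability at least $\frac14$.*

**Proof:** By Lemma 3.4 b), no state of the first selected branch is missed. Let $v$, at level $j$, lie in a later selected branch. Let $W$ be a window between that branch and the preceding selected one. It is not the last window, so its sum of $\eta_t$ is at least $\lambda$.

Put $v_j=v$ and $v_{t-1}=\varphi(v_t)$. For one lap, define

$$\rho_t=\mathbb P(v_t\in Y),\qquad \mu_t=\mathbb P(v_t\text{ is missed}).$$

Let $q_t=q(v_{t-1},v_t)$. This is positive because $v_t$ can be reached. Since $\rho_t\ge\rho_{t-1}q_t$, all $\rho_t$ are positive.

For every $t$ from the first level of $W$ through $j$, the lap aims at $v_t$. For these $t$, let $q'_t=q(x',v_t)$, where $x'$ is the state of level $t-1$ other than $v_{t-1}$. Lemma 3.4 a) and the independence of $U_t$ from earlier levels give $\mu_t\le\mu_{t-1}(q_t-q'_t)$. Thus

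$$\frac{\mu_t}{\rho_t}\le\frac{\mu_{t-1}}{\rho_{t-1}}\Bigl(1-\frac{q'_t}{q_t}\Bigr)\le\frac{\mu_{t-1}}{\rho_{t-1}}\,(1-q'_t).$$

The ratio is never more than $1$, and $q'_t=\eta_t$ for $t\in W$. Hence $\mu_j/\rho_j\le e^{-\lambda}$.

Consider the event that some lap of the round has $v\in Y$ and the first such lap misses $v$. Its probability is

$$\sum_{i=1}^K(1-\rho_j)^{i-1}\mu_j\ \le\ \frac{\mu_j}{\rho_j}\ \le\ \frac1{8L}.$$

There are at most $L$ choices of $v$. If the round is full and none of these events occurs, every state of every selected branch is visited. ■

We can now assemble the single agent's policy.

**Theorem 3.2** *For every $k$ and every two-lane process with tracks of length at most $L$,*

$$S_k\ \le\ 4k\Bigl(19+2\bigl\lceil\log_2\bigl(3\ln(8L)+3\bigr)\bigr\rceil\Bigr).$$

*Together with Theorem 3.1, this shows that the largest speed-up in this class is $\Theta(k\log\log L)$, with absolute constants, for all $k\ge2$ and $L\ge16$.*

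**Proof:** The bound is nondecreasing in $L$, so we may take $L$ to be the greatest track length. Let $J=\lceil\log_2(3\lambda+3)\rceil$. The agent reaches the base in at most $L\le C_k$ steps. It then treats each track in four stages.

1. It selects no branch, and repeats until all $b_i$ are visited. By Lemma 3.4 a) no $b_i$ is missed, so one full round suffices. This takes at most $2$ rounds on average.

2. It selects all branches, and repeats until every window has at most $3\lambda+3$ open branches. By Lemma 3.5 this takes at most $4$ rounds on average.

3. It repeats the round of Lemma 3.6, forming new pairs each time, until every window has at most one open branch. A full round reduces each count $u$ to at most $\lceil u/2\rceil$. So $J$ full rounds suffice, and this takes at most $2J$ rounds on average.

4. Let $B_1,B_2,\dots$ be the remaining open branches, in order. They belong to distinct windows, so the window of $B_{i+2}$ lies strictly between $B_i$ and $B_{i+3}$. For each residue modulo $3$, the agent selects the branches with that residue and repeats until they are closed. By Lemma 3.7 this takes at most $12$ rounds on average in all.

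Each stopping rule depends only on which states have been visited. A round takes $K(\ell+1)$ steps, so Lemma 3.3 b) gives $C_1\le C_k+4kC_k(18+2J)$. ■

## 4 Two Variants with Logarithmic Speed-up

Two small changes to the problem make the order of Theorem 2.2 exact. In both statements, the extreme ratio is taken over MDPs with at most $n$ states, for $2\le k\le\sqrt n$ and large $n$.

### 4.1 Guaranteed covering

Let $G_k$ be the least $T$ such that, from every start, $k$ agents can cover with certainty within $T$ steps.

**Theorem 4.1** *Whenever $G_k$ is finite, $G_1\le kH_{n-1}G_k$. The largest value of $G_1/G_k$ is $\Theta(k\log n)$.*

**Proof:** Fix a start and a set of $r\ge1$ unvisited states. We claim that one agent can force at least $r/k$ of them to be visited within $G_k$ steps.

View this as a finite game of perfect information, in which an adversary chooses each transition among those of positive probability. If the claim fails, the adversary has a strategy that holds the agent below $r/k$. Apply this strategy to each member of a team separately. The team then visits fewer than $r$ of the states in $G_k$ steps, a contradiction.

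Each block of $G_k$ steps therefore lowers $H_r$ by at least $1/k$, which proves the upper bound.

For the lower bound, take $M_{L,m}$ with $m=\lfloor k/2\rfloor$, and let every coin toss be unlucky. Lemma 3.2, applied to a whole track, shows that $\lfloor\log_2L\rfloor$ laps leave a state of that track unvisited. Hence $G_1\ge mL\lfloor\log_2L\rfloor$, while $G_k\le3L$. Take $L=\lfloor(n-1)/(2m)\rfloor$. ■

### 4.2 Covering regions

We return to expected times. Suppose now that the states are partitioned into *regions*, and that one state of each region must be visited. The example below adapts the standard set cover instance built from linear forms over $\mathbb F_2$ (see [12]).

**Theorem 4.2** *The largest speed-up for covering regions is $\Theta(k\log n)$.*

**Proof:** The proof of Theorem 2.2 applies with regions in place of states, and gives the upper bound.

For the lower bound, let $V=\mathbb F_2^d$. At the base, an agent chooses a role $j\in\{0,1\}$ and moves to a state $(j,z)$, with $z\in V$ uniformly random. From $(0,x)$ it chooses any $y\in V$, and from $(1,y)$ it chooses any $x\in V$. It then follows a deterministic path $P(j,x,y)$ back to the base.

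These paths are disjoint, and each has one state for every $(u,v)\in V^2$. That state lies in region $R_{u,v}$ if $x\cdot u+y\cdot v=j$. All other states lie in the region of the base. There are $O(16^d)$ states, and a lap takes $\Lambda=4^d+2$ steps.

Two agents take different roles, observe each other's random vector, and choose the same pair $(x,y)$. They cover all regions in one lap, and so within $2\Lambda$ steps from any start.

Suppose a single agent from the base follows $P(j_t,x_t,y_t)$ on lap $t$. If the vectors $(x_t,y_t)$ for $t\le d-1$ are linearly independent, then the equations $x_t\cdot u+y_t\cdot v=j_t+1$ have a common solution $(u,v)$. The region $R_{u,v}$ is then unvisited after $d-1$ laps.

The random half of the $t$-th vector lies in the corresponding projection of the span of the earlier vectors with probability at most $2^{t-1-d}$. Summing over $t\le d-1$ shows that the vectors are independent with probability at least $\frac12$. The agent therefore needs expected time at least $(d-1)\Lambda/2$.

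Finally, attach $\lfloor k/2\rfloor$ copies to one base, each with its own regions $R_{u,v}$. The argument applies to the laps of each copy, so the speed-up is at least $\lfloor k/2\rfloor(d-1)/4$. Choose $d$ as large as the bound of $n$ states permits. ■

## 5 Conclusion and Future Directions

We have shown that a second agent can improve the worst-start covering time of an MDP by an unbounded factor. This cannot happen on a BDP, and it cannot happen unless information flows both ways. It does happen on a track with two lanes, and for two-lane processes the largest speed-up is $\Theta(k\log\log L)$.

For arbitrary MDPs we have not determined the exact order. With two agents it lies between $\log\log n$ and $\log n$. We suspect that the lower end is correct. By Section 4, a proof would have to use both the randomness of the transitions and the fact that each target is a single state. Tracks with three lanes are a natural first case.
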